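# On Bayes-optimal uncertainty quantification with nonlinear random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The benchmark for a confidence score is the posterior class probability given everything the statistician has observed. For random features classification, Clarté, Loureiro, Krzakala and Zdeborová computed this benchmark after replacing the features by Gaussian vectors with the same second moments. We compute it for the nonlinear features themselves, in the proportional limit and for a class of activations containing every non-even piecewise monotone function. The answer has the Gaussian form, but its noise level is set by a scalar mutual information rather than by the moments of the activation. The Gaussian surrogate strictly overestimates the Bayes error for every non-affine, square-integrable activation in this class with a nonzero linear component. It also misses phase transitions: with Fourier features, the Bayes error can jump when the width crosses the input dimension.

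## 1 Introduction

To judge a classifier's confidence, one needs to know how confident it could have been with the same data. Clarté, Loureiro, Krzakala and Zdeborová [1] study this question for random features. Their Theorem 3.1 gives the limiting joint density of the true class probability and the output of four classifiers: empirical risk minimization, its Laplace approximation, empirical Bayes, and the Bayes-optimal classifier given the features. The last is the baseline for the other three.

Their derivation treats the nonlinear part of the activation as independent Gaussian noise. Universality theorems support this step for linear readouts of the features. They do not cover the Bayes-optimal classifier, which can use the nonlinear part to reconstruct the input. For an injective activation this is evident. For ReLU, sign or sine, reconstruction is itself a high-dimensional inference problem, and the classifier must learn from its imperfect solutions.

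In this work we solve this two-level problem, and so correct and extend the Bayes-optimal case of the theorem of [1]. We obtain:

- the joint density for the actual features, together with the whole posterior law of the true logit;
- uniqueness of the solution of the self-consistent equations;
- the joint law with any other score that is asymptotically jointly Gaussian with the true logit;
- a strict separation from the Gaussian surrogate.

**Related work.** Bayes-optimal asymptotics for generalized linear models with i.i.d. designs were proved in [3] and applied to uncertainty in [2]. Posterior marginals under a mismatched prior are treated in [11], also for i.i.d. designs. Our data follow the hidden manifold model [6], in which empirical risk minimization is understood through Gaussian equivalence [4, 5, 7]. Failures of that equivalence for empirical risk minimization, in other scalings or for other data, appear in [8, 9]. A Bayes-level equivalence holds when the nonlinearity lies in an unknown teacher network [10]. We know of no earlier computation of the Bayes-optimal classifier when the nonlinearity lies in the observations.

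The one replica formula we import is that of [3]. We also borrow several ideas: Gaussianity of random projections [12, 13], probing a posterior with fresh measurements [14], near-linearity of conditional means [15], energy bounds for projections [16], and the fourth moment theorem [18]. Replacing a channel by an effective Gaussian one is familiar from message passing [17].

**Notation.** Throughout, $\xi,\xi'$ are independent standard normal variables, $\sigma(t)=(1+e^{-t})^{-1}$ and $\sigma_v(t)=\mathbb E\,\sigma(t+\sqrt v\xi)$. Entropy and mutual information are $\mathsf H$ and $\mathsf I$. For random probability measures, $P_d\approx Q_d$ means that their bounded-Lipschitz distance tends to zero in probability.

## 2 Setting

### 2.1 Random features and the Bayes-optimal classifier

Let $F\in\mathbb R^{p\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries and rows $f_j$. Let $\theta_\star\sim\mathcal N(0,I_d)$ be independent of $F$. Fix $\tau_0\ge0$ and write $\ell_v=\sigma_{\tau_0^2+v}$. An input $x\sim\mathcal N(0,I_d)$ produces features, a logit and a label $y\in\{\pm1\}$ through
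$$u=\phi(Fx),\qquad z=\theta_\star\cdot x/\sqrt d,\qquad f_\star=\mathbb P(y=1\mid x,\theta_\star)=\ell_0(z).$$
Up to rescaling, this is the model of [1] with Gaussian weights.

The statistician knows the model and observes $\mathcal D=(F,(u^\mu,y^\mu)_{\mu\le n})$, built from $n$ independent inputs. At a fresh point the Bayes-optimal classifier is
$$\hat f_{\rm bo}=\mathbb P(y=1\mid\mathcal D,u).$$
We let $d\to\infty$ with $p/d\to\gamma\in(0,\infty)$ and $n/d\to\alpha\in(0,\infty)$. In [1], $\alpha$ denotes $n/p$ instead. Put
$$\hat x=\mathbb E[x\mid F,u],\qquad \hat\theta=\mathbb E[\theta_\star\mid\mathcal D],\qquad \omega=\hat\theta\cdot\hat x/\sqrt d .$$

### 2.2 The activation

**Assumption 2.1.** The Borel function $\phi$ is continuous almost everywhere and is not almost everywhere even. Each of its level sets is countable or has positive Lebesgue measure.

This covers ReLU, sign, quantizers, erf, tanh, GELU and sine. No growth condition is needed. Even activations are excluded because they give $\hat f_{\rm bo}=1/2$ by symmetry.

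An *atom* is a value whose level set has positive measure. Let $c_\phi$ be the probability that $\phi(\xi)$ is not an atom.

## 3 Results

### 3.1 Technical results

For $t\in[0,1)$ define
$$\iota(t)=\mathsf I\big(\xi;\phi(\sqrt t\,\xi+\sqrt{1-t}\,\xi')\big),\qquad \Psi(t)=\gamma\,\iota(t)+\tfrac12\big(t+\log(1-t)\big).\tag{1}$$
Call $\gamma$ *regular* in either of two cases:

- $\gamma c_\phi<1$ and $\Psi$ has a unique maximizer, which we call $r$;
- $\gamma c_\phi>1$, in which case we set $r=1$.

All but countably many $\gamma$ are regular (Lemma A.1). We show in Appendix C that $r\le\min(1,\gamma)$. Define the *effective noise* and a spectral filter by
$$\Delta=\frac{(1-r)(\gamma-r)}{r}\in[0,\infty],\qquad h_\Delta(s)=\frac{s}{s+\Delta},\tag{2}$$
where $h_0(s)=\mathbf 1_{s>0}$ and $h_\infty=0$. Let $\mu$ be the Marchenko–Pastur limit of the spectrum of $F^\top F$, and set
$$\Phi_\Delta(\hat q)=\int\frac{\hat q\,h_\Delta^2}{1+\hat q\,h_\Delta}\,d\mu,\qquad J(q)=\mathbb E\sum_{y=\pm1}\frac{\ell_{1-q}'(y\sqrt q\,\xi)^2}{\ell_{1-q}(y\sqrt q\,\xi)} .$$

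**Theorem 3.1 (Joint density for nonlinear features).** Let $\phi$ satisfy Assumption 2.1 and let $\gamma$ be regular. The equations
$$q=\Phi_\Delta(\hat q),\qquad \hat q=\alpha J(q)\tag{3}$$
have exactly one solution with $q\in[0,1]$. It satisfies $q<1$, and $q>0$ if and only if $r>0$. Moreover:

1. $\mathrm{Law}(z-\omega\mid\mathcal D,u)\approx\mathcal N(0,1-q)$. In particular, $\hat f_{\rm bo}=\ell_{1-q}(\omega)+o_{\mathbb P}(1)$.
2. $\mathrm{Law}(z,\omega\mid\mathcal D,\theta_\star)\approx\mathcal N(0,\Sigma)$, where $\Sigma=\begin{pmatrix}1&q\\q&q\end{pmatrix}$.

Hence, when $r>0$, the pair $(f_\star,\hat f_{\rm bo})$ converges in law to the distribution with density
$$\rho(a,b)=\frac{\mathcal N\big((\ell_0^{-1}(a),\ell_{1-q}^{-1}(b))\mid0,\Sigma\big)}{\ell_0'(\ell_0^{-1}(a))\;\ell_{1-q}'(\ell_{1-q}^{-1}(b))}.$$

**Proof idea.** Gaussian equivalence turns out to hold for the reconstruction $\hat x$ in place of $u$.

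Appendix B shows that a small linear amount of side information barely moves $\hat x$. This gives $|\hat x|^2/d\to r$, and stability of $\hat x$ under small perturbations of the input. Appendix C shows that $\hat x$ has covariance close to $h_\Delta(F^\top F)$. It also turns stability into a central limit theorem for data-dependent projections of $\hat x$. Appendix D compares the posterior of $\theta_\star$ with a log-concave one built on the $\hat x^\mu$, and derives (3) by adding one sample.

**Corollary 3.2 (Test error and other classifiers).** The Bayes error converges to
$$\mathcal E(q)=\mathbb E\,\ell_{1-q}(-\sqrt q\,|\xi|).$$
Let $s$ be any score computed from $(\mathcal D,u)$. Suppose $(z,s)$ converges in law to a centred Gaussian pair with covariance $m_s$, and let $q_s$ be the variance of its second coordinate. Then
$$(z,\omega,s)\Rightarrow\mathcal N\left(0,\begin{pmatrix}1&q&m_s\\q&q&m_s\\m_s&m_s&q_s\end{pmatrix}\right).$$

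*Proof.* The Bayes error is $\mathbb E\min(\hat f_{\rm bo},1-\hat f_{\rm bo})$, which gives the first claim. By part 1 of the theorem,
$$\mathbb E e^{i(az+b\omega+cs)}=e^{-a^2(1-q)/2}\,\mathbb Ee^{i((a+b)\omega+cs)}+o(1).$$
The same identity at $(a+b,0,c)$ expresses the last expectation through the law of $(z,s)$. Substituting gives the stated covariance. ∎

The hypothesis on $s$ is what [1] asserts for its other three classifiers. The conditional variances of $\hat f_{\rm bo}$ studied there should therefore be evaluated with the $q$ of (3).

### 3.2 Comparison with the Gaussian surrogate

Suppose $\mathbb E\phi(\xi)^2<\infty$. Let $\kappa_k$ be the orthonormal Hermite coefficients of $\phi$, and put $\kappa_\star^2=\sum_{k\ge2}\kappa_k^2$. The surrogate of [1] is $u=\kappa_1Fx+\kappa_\star\zeta$, with $\zeta$ an independent standard Gaussian vector.

For the surrogate, $\hat x$ is exactly Gaussian given $F$, with covariance $h_{\Delta_{\rm lin}}(F^\top F)$ and $\Delta_{\rm lin}=\kappa_\star^2/\kappa_1^2$. Appendix D applies unchanged. The Bayes-optimal overlap of the surrogate, which is the quantity computed in [1], is thus the solution $q_{\rm lin}$ of (3) at $\Delta_{\rm lin}$.

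**Proposition 3.3 (Strict separation).** In the setting of Theorem 3.1, suppose $\kappa_1\ne0$ and $0<\kappa_\star<\infty$. Then $r>0$ and
$$\Delta\le\frac1{\kappa_1^2}\sum_{k\ge2}\kappa_k^2(1-r^k)<\Delta_{\rm lin}.$$
Consequently $q>q_{\rm lin}$ and $\mathcal E(q)<\mathcal E(q_{\rm lin})$, for every $\alpha$ and $\tau_0$.

The proof is in Appendix A.

### 3.3 Dependence on the width

**Injective activations.** Here $\iota(t)=-\frac12\log(1-t)$, so $r=\min(1,\gamma)$ and $\Delta=0$ for $\gamma\neq1$. For the erf features of Figure 1 in [1], the Bayes error is therefore constant once $\gamma>1$. The curve plotted there continues to decrease.

**ReLU.** Here $c_\phi=1/2$. For $\gamma>2$ the features are asymptotically as informative as the raw inputs. For regular $\gamma<2$ we have $r<1$.

**Fourier features.** Let $\phi(t)=\sin(Kt)$, so that $c_\phi=1$. For $\gamma>1$ the Bayes error is that of the raw inputs, whatever $K$ is.

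For $\gamma<1$ we have $\Psi(t)\le t/2-D(t)$, where $D(t)=-\frac12\log(1-t)-\iota(t)$ is nondecreasing by Lemma A.1. As $K\to\infty$, a normal density wrapped modulo $2\pi/K$ becomes uniform, so $\iota\to0$ uniformly on $[0,0.9]$. In particular $D(0.9)>1/2$ for large $K$.

Hence, for each $\varepsilon>0$ and large $K$, we have $\Psi<0=\Psi(0)$ on $[\varepsilon,1)$. This gives $q\le r<\varepsilon$ for all regular $\gamma<1$. The Bayes error jumps at $p=d$ from nearly $1/2$ to its raw-input value.

## 4 Conclusion

For Bayes-optimal prediction, a nonlinear random feature map acts as a noisy linear one. Its noise level (2) depends on the width, and lies strictly below the level given by moment matching under the hypotheses of Proposition 3.3.

**Limitations.** We give no convergence rates, treat only Gaussian $F$, and exclude countably many widths. We make no claim that $\hat x$ can be computed efficiently. The individual limits of the other three classifiers of [1] enter Corollary 3.2 as a hypothesis and are not proved here.

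# Appendix

We use three standard facts.

**(F1)** If $\nu\propto e^{-|\theta|^2/2-U}$ with $U$ convex, then $\mathrm{Cov}(\nu)\preceq I$ and
$$W_2^2(\nu',\nu)\le2\,\mathrm{KL}(\nu'\|\nu)\le\int|\nabla\log(d\nu'/d\nu)|^2d\nu'.$$
These are the Brascamp–Lieb, Talagrand and log-Sobolev inequalities [20].

**(F2)** If $x\sim\mathcal N(0,I_d)$, then $\|\mathbb E\,Yx^\top\|_F^2\le\mathbb E|Y|^2$ for every random vector $Y$. This is Bessel's inequality.

**(F3)** Let $Z^1,Z^2$ be conditionally independent draws from a random law $P_d$ on $\mathbb R$, and let $v_d\ge0$ be a bounded random variable, known when they are drawn. If $\mathrm{Law}(Z^1,Z^2\mid v_d)\approx\mathcal N(0,v_dI_2)$, then $P_d\approx\mathcal N(0,v_d)$. This follows by expanding $\mathbb E|\hat P_d(t)-e^{-v_dt^2/2}|^2$, as in [12].

## A The scalar problems

A *channel* is a possibly random map from a real input to an output. Definition (1) applies to any channel. A channel is *non-even* if, for some bounded $f$, the conditional mean of $f(\text{output})$ is not an almost everywhere even function of the input.

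**Lemma A.1.** For a non-even channel and $t<t'<1$,
$$0<\iota(t')-\iota(t)\le\tfrac12\log\frac{1-t}{1-t'}.$$
Suppose the output takes finitely many values, or the channel is $\phi$ and $\gamma c_\phi<1$. Then $\Psi(t)\to-\infty$ as $t\to1$, and the maximizer is unique for all but countably many such $\gamma$.

*Proof.* Feed the endpoint $B_1$ of a Brownian motion to the channel and call the output $u$. Then
$$\iota(t')-\iota(t)=\mathsf I(B_{t'};u\mid B_t)\le\mathsf I(B_{t'};B_1\mid B_t),$$
which is the upper bound. If the increment vanished, we would have $\mathbb E[f(u)\mid B_t]=\mathbb E[f(u)\mid B_{t'}]$. This is impossible: the second moment of $\mathbb E[f(u)\mid B_t]$ is a nonconstant power series in $t$ with nonnegative coefficients.

For finitely many outputs, $\iota$ is bounded. For $\phi$, write $\iota(t)$ as the mean divergence of the posterior of $B_t$ from its prior, and let $\mathcal A$ be a finite set of atoms. At $a\in\mathcal A$ this divergence is at most $-\log\mathbb P(u=a)$. Off $\mathcal A$, convexity lets us reveal $B_1$. Thus
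$$\iota(t)\le-\tfrac12\,\mathbb P(\phi(\xi)\notin\mathcal A)\log(1-t)+O_{\mathcal A}(1).$$
Choosing $\mathcal A$ with $\gamma\,\mathbb P(\phi(\xi)\notin\mathcal A)<1$ gives $\Psi\to-\infty$.

Finally, $\max\Psi$ is convex in $\gamma$, and each maximizer $t$ supplies the subgradient $\iota(t)$. The maximizer is therefore unique wherever this convex function is differentiable. ∎

The Marchenko–Pastur equation shows that $\Delta\mapsto\int h_\Delta\,d\mu$ is a decreasing bijection from $[0,\infty]$ onto $[0,\min(1,\gamma)]$, with inverse $t\mapsto(1-t)(\gamma-t)/t$. Thus (2) says that $\int h_\Delta\,d\mu=r$.

**Lemma A.2.** For each $\Delta\in[0,\infty]$, the function $q-\Phi_\Delta(\alpha J(q))$ has exactly one zero in $[0,1]$. The zero is less than $1$, and is positive exactly when $\Delta<\infty$. It is strictly decreasing in $\Delta$.

*Proof.* The function is continuous and positive at $1$. At $0$ it is negative if $\Delta<\infty$, and zero otherwise. So a zero exists.

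We claim that $(1-q)J(q)$ is nonincreasing. Let $z\sim\mathcal N(0,1)$ have a label $y$ with law $\ell_0(yz)$. Put $t=q/(1-q)$ and $\mathcal V_t=\mathrm{Var}(z\mid y,\sqrt t\,z+\xi)$. Gaussian integration by parts gives
$$1-(1-q)J(q)=(1+t)\,\mathbb E\mathcal V_t .$$
By [19], applied conditionally on $y$, we have $\frac d{dt}\mathbb E\mathcal V_t=-\mathbb E\mathcal V_t^2$. Since $\ell_0$ is log-concave, (F1) gives $\mathcal V_t\le1/(1+t)$. The right side is therefore nondecreasing, which proves the claim.

A solution of (3) satisfies
$$\hat q\Big(1-\int h_\Delta\,d\mu\Big)+\int\frac{\hat qh_\Delta}{1+\hat qh_\Delta}\,d\mu=\hat q(1-q)=\alpha(1-q)J(q).$$
Of two solutions, the one with larger $q$ has larger $\hat q$. It then has a strictly larger left side and no larger right side, a contradiction. Monotonicity in $\Delta$ follows because $\Phi_\Delta(\hat q)$ is strictly decreasing in $\Delta$ for $\hat q>0$. ∎

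**Proof of Proposition 3.3.** The bound on $\Delta$ is trivial if $r=1$, so let $r<1$. Put $T=\phi(B_1)-\mathbb E[\phi(B_1)\mid B_r]$. Its variance is $v_T=\sum_{k\ge1}\kappa_k^2(1-r^k)$. Its squared correlation with $B_{r+\varepsilon}-B_r$ is $\varepsilon\kappa_1^2/v_T$. Since Gaussians maximize entropy at fixed variance,
$$\iota(r+\varepsilon)-\iota(r)\ge\mathsf I(B_{r+\varepsilon}-B_r;T)\ge-\tfrac12\log(1-\varepsilon\kappa_1^2/v_T).$$
As $r$ maximizes $\Psi$, letting $\varepsilon\to0$ gives $\gamma\kappa_1^2/v_T\le r/(1-r)$. Hence $r>0$ and $\Delta+1-r=\gamma(1-r)/r\le v_T/\kappa_1^2$, which is the stated bound.

Lemma A.2 now gives $q>q_{\rm lin}$. Finally, $\mathcal E(q)$ is the mean of the concave function $\min(a,1-a)$ of the martingale $\ell_{1-q}(B_q)$. This martingale crosses $1/2$ with positive probability on every interval, so $\mathcal E$ is strictly decreasing. ∎

## B Stability of the reconstruction

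In this appendix, all posteriors, entropies and informations are conditional on the design matrices. *Replicas* $x^1,x^2,\dots$ are conditionally independent posterior samples, and $R=x^1\cdot x^2/d$. The true input can be exchanged with a replica.

If $R\to r$ in probability, Jensen's inequality gives $|\hat x|^2/d\to r$ and $x\cdot\hat x/d\to r$ in $L^2$. The Gram matrix of $(x^a-\hat x)/\sqrt d$, $a=1,2$, then tends to $(1-r)I_2$. By (F3), for an independent $w\sim\mathcal N(0,I_d/d)$,
$$\mathrm{Law}\big(w\cdot(x-\hat x)\mid u,w\big)\approx\mathcal N(0,1-r).\tag{4}$$

### B.1 Finite channels

A channel is *finite* if it has finitely many outputs and almost everywhere continuous transition probabilities. We use the following case of Theorems 1 and 2 in the supplement of [3], with the Gaussian prior substituted into their potential.

**Theorem B.1 ([3]).** Pass the coordinates of $Fx$ independently through a finite channel, with $p/d\to\gamma$. Then $\mathsf H(u)/d\to\gamma H_0-\max\Psi$, where $H_0$ is the output entropy at a standard normal input. If the output depends on the input and $\Psi$ has a unique maximizer $r$, then $|R|\to r$ in probability.

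**Lemma B.2 (Sign of the overlap).** Suppose a channel is non-even and $|R|\to r$ in probability along every sequence with $p/d\to\gamma$. Then $R\to r$.

*Proof.* Assume $r>0$. Choose a bounded $f$ whose conditional mean has a nonzero Hermite coefficient $c_k$ of odd order $k$. Set aside $\lfloor\sqrt d\rfloor$ rows, and draw $x^\circ$ from the posterior given the others. Then $|x^\circ\cdot x|/d\to r$.

Given $(x,x^\circ)$, the reserved rows are i.i.d. Gaussian. The average of $\mathrm{He}_k(f_j\cdot x^\circ)f(u_j)$ over them is thus $c_k(x^\circ\cdot x/d)^k+o_{\mathbb P}(1)$. So we can choose $v=\pm x^\circ$, as a function of $(F,u,x^\circ)$, with $v\cdot x/d\to r$. As $v$ is conditionally independent of $x$ given $(F,u)$, also $v\cdot x^a/d\to r$ for each replica.

Suppose $\mathbb P(R<0)\ge c>0$ along a subsequence, and take two groups of $L$ replicas. By repeated use of Jensen's inequality, all $L^2$ cross overlaps are negative with probability at least $c^{L^2}$. On this event the sum $S$ of the $2L$ replicas satisfies $|S|^2/d\le2L+o_{\mathbb P}(1)$. But $v\cdot S/d\to2Lr$ and $|v|^2/d\to1$. Hence $4L^2r^2\le2L$, which fails for large $L$. ∎

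We now probe the posterior with fresh measurements. Fix $\eta>0$ and $m=\lfloor\eta d\rfloor$. Let $V=\mathrm{sign}(Gx)$, where $G\in\mathbb R^{m\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries. Write $\iota_s$ for the function $\iota$ of the sign channel.

**Lemma B.3 (Side information).** Consider a finite non-even channel whose potential $\Psi$ has a unique maximizer $r$. Let $r_\eta$ maximize $\Psi+\eta\iota_s$. Uniformly over all $W$ such that $(F,x,u,W)$ is independent of $G$,
$$\frac1d\,\mathbb E\big|\mathbb E[x\mid u,W]-\mathbb E[x\mid u]\big|^2\le\pi\Big(\iota_s(r_\eta)-\iota_s(r)+\frac{\mathsf I(V;W\mid u)}m\Big)+o(1).$$

*Proof.* Apply Theorem B.1, at ratio $\gamma+\eta$, to the channel that reports a sign with probability $\eta/(\gamma+\eta)$, reports the original output otherwise, and reveals its choice. The numbers of rows of the two kinds differ from $m$ and $p$ by $o(d)$, and each row has bounded entropy. Subtracting $\mathsf H(u)$ gives
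$$\lim\frac{\mathsf H(V\mid u)}d=\eta\log2-\max(\Psi+\eta\iota_s)+\max\Psi\ge\eta\big(\log2-\iota_s(r_\eta)\big).$$

By Theorem B.1, Lemma B.2 and (4), $\mathsf H(V_1\mid u)\to\log2-\iota_s(r)$. Subadditivity gives $m\,\mathsf H(V_1\mid u,W)\ge\mathsf H(V\mid u)-\mathsf I(V;W\mid u)$. So $\mathsf I(V_1;W\mid u)$ is at most the bracket in the statement, plus $o(1)$.

Pinsker's inequality gives
$$\mathbb E\big(\mathbb E[V_1\mid u,W]-\mathbb E[V_1\mid u]\big)^2\le2\,\mathsf I(V_1;W\mid u).$$
Apply (F2) in the standard Gaussian vector $g=\sqrt d\,G_1$, using $\mathbb E_g[g\,\mathrm{sign}(g\cdot x)]=\sqrt{2/\pi}\;x/|x|$. This proves the bound with $x/|x|$ in place of $x/\sqrt d$. These two vectors differ by $o(1)$ in $L^2$. ∎

### B.2 Passing to exact features

In this subsection $\gamma c_\phi<1$. Take increasingly fine finite partitions of $\mathbb R$ into intervals, whose endpoints are not atoms and together form a dense set. We use two families of finite channels.

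- The channel $\phi_k$ reports the cell of the $k$-th partition containing $\phi$. It is non-even for large $k$, and $\iota_k\uparrow\iota$.
- For $l\ge2$, the channel $P_{k,l}$ adds $\mathcal N(0,l^{-2})$ noise to the input and applies $\phi_k$. With probability $1/l$ it then replaces the output by a uniform one. Its transition probabilities are bounded below and smooth with bounded derivatives. It is non-even when $\phi_k$ is, because Gaussian convolution is injective.

By Lemma A.1, choose $\gamma_k\uparrow\gamma$ with $\gamma_k<\gamma$ so that, at ratio $\gamma_k$, these channels have unique maximizers $r_k$ and $r_{k,l}$ for all $l$. Let $u^k$ and $u^{k,l}$ be their outputs on the first $p_k=\lfloor\gamma_kd\rfloor$ coordinates of $Fx$. Write $\mathrm{Lim}$ for $\limsup_k\limsup_l\limsup_d$.

At a standard normal input, the two channels disagree with probability tending to $0$ as $l\to\infty$. By Fano's inequality, $\iota_{k,l}\to\iota_k$ uniformly, and
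$$\mathrm{Lim}\ \big(\mathsf H(u^k\mid u^{k,l})+\mathsf H(u^{k,l}\mid u^k)\big)/d=0.\tag{5}$$

The potentials satisfy $\Psi_k\le\Psi$ and $\Psi_k(r)\to\Psi(r)$. Hence $r_k$ and $r_{k,l}$ tend to $r$ in the iterated limit. The maximizers after adding $\eta\iota_s$ accumulate in $\{\Psi\ge\Psi(r)-\eta\log2\}$, which shrinks to $\{r\}$ as $\eta\to0$. Lemma B.3 therefore gives, for $u'=u^k$ or $u'=u^{k,l}$,
$$\mathrm{Lim}\,\frac{\mathsf I(V;W\mid u')}d=0\ \text{ for all }\eta\quad\Longrightarrow\quad\mathrm{Lim}\,\frac1d\,\mathbb E\big|\mathbb E[x\mid u',W]-\mathbb E[x\mid u']\big|^2=0.\tag{6}$$

The exact features may have infinite entropy given $u^k$, so they need a separate argument.

**Lemma B.4.** For every $\eta>0$, $\mathrm{Lim}\ \mathsf I(V;u\mid u^k)/d=0$.

*Proof.* Choose a finite set $\mathcal A$ of atoms and $c>0$ with $\gamma\,\mathbb P(\phi(\xi)\notin\mathcal A)<1-2c$. Constants below do not depend on $k$, $j$ or $d$. By the chain rule,
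$$\mathsf I(V;u\mid u^k)=\sum_{j\le p}\mathsf I(V;u_j\mid u_{<j},u^k).$$
In the $j$-th term, each $u_i$ with $i\ne j$ is known to lie in a set $O_i$. This set is a point if $i<j$, a cell if $j<i\le p_k$, and $\mathbb R$ otherwise.

Let $S=\{i\ne j:O_i\cap\mathcal A=\emptyset\}$ and $E=\{|S|\le(1-c)d\}$. We have $S\subset\{i:u_i\notin\mathcal A\}$. Concentration of $|x|$ and Hoeffding's inequality then show that $\mathbb P(E^c)$ is exponentially small in $d$. The event $E^c$ contributes at most $m\log2\cdot\mathbb P(E^c)$ to each term, which is negligible.

*Small balls.* Condition on $G$ and the rows other than $f_j$. Let $\nu_j$ be the law of $x$ given $(O_i)_{i\ne j}$ and $V$. The variable $A=(S,(O_i)_{i\notin S},V)$ takes at most $(|\mathcal A|+1)^p2^m$ values.

Fix one value $a$, whose set $S$ has $|S|\le(1-c)d$. For this fixed set, $O_S=(O_i)_{i\in S}$ is a function of $F_Sx$. On $\{A=a\}$,
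$$\nu_j\le\frac{\mathrm{Law}(x\mid O_S)}{\mathbb P(A=a\mid O_S)}.$$
Under the numerator, the projection of $x$ onto $\ker F_S$ is standard Gaussian in dimension at least $cd$. So the numerator gives mass at most $(\varepsilon\sqrt{e/c})^{cd}$ to any ball of radius $\varepsilon\sqrt d$. Also $\mathbb E[\mathbf 1_{A=a}/\mathbb P(A=a\mid O_S)]\le1$.

Let $D=|x^1-x^2|/\sqrt d$ for two samples from $\nu_j$. Summing over $a$ gives $\mathbb P(E,\ D\le\varepsilon)\le(c_1\varepsilon)^{cd}$. Hence $\mathbb E[\mathbf 1_ED^{-3}]\le c_2$ for large $d$.

*Regularity of the projection.* Let $P_j$ be the image of $\nu_j$ under $x\mapsto f_j\cdot x$. The row $f_j$ is independent of $(\nu_j,E)$, so
$$\mathbb E\,\mathbf 1_E\int(1+t^2)|\hat P_j(t)|^2dt=\sqrt{2\pi}\;\mathbb E\,\mathbf 1_E(D^{-1}+D^{-3}).$$
On $E$, therefore, $P_j$ has a density $\varrho_j$, and $\mathbb E\,\mathbf 1_EM(\varrho_j)\le c_3$, where
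$$M(\varrho)=\|\varrho\|_{H^1}^2+\int(1+t^2)\varrho(t)\,dt .$$

*Compactness.* Let $\Lambda$ be the standard Cauchy law. Conditional mutual information is bounded by the mean divergence from any reference kernel not involving $V$. Take as reference the law of $\phi$ given $\phi_k$ under $\Lambda$. For $j\le p_k$, the contribution of $E$ to the $j$-th term is then at most $\mathbb E\,\mathbf 1_Ee_k(\varrho_j)$, where
$$e_k(\varrho)=\mathrm{KL}(\phi_\#\varrho\,\|\,\phi_\#\Lambda)-\mathrm{KL}(\phi_{k\#}\varrho\,\|\,\phi_{k\#}\Lambda).$$
By data processing and Jensen's inequality, $e_k(\varrho)\le\mathrm{KL}(\varrho\|\Lambda)\le\log(\pi M(\varrho)^2)$. The last bound also controls the terms with $j>p_k$, which total $O(p-p_k)$. It remains to show that $e_k\to0$ uniformly on each set $\{M\le M_0\}$.

This set is relatively compact in $L^1$ by the Kolmogorov–Riesz theorem. Put $g=\varrho/\Lambda$. By martingale convergence, $\mathbb E_\Lambda[g\mid\phi_k]\to\mathbb E_\Lambda[g\mid\phi]$ in $L^1(\Lambda)$. The convergence is uniform on compact sets, because conditional expectations are contractions. Moreover,
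$$\int g^{3/2}d\Lambda\le\|\varrho\|_2\Big(\int\varrho/\Lambda\Big)^{1/2}\le\sqrt\pi M_0,$$
and the same bound holds for the conditional expectations. Uniform integrability gives uniform convergence of the relative entropies. ∎

Applying (6) with Lemma B.4 and (5), and using the triangle inequality, we obtain
$$\mathrm{Lim}\ \tfrac1d\mathbb E\big|\hat x-\mathbb E[x\mid u^k]\big|^2=\mathrm{Lim}\ \tfrac1d\mathbb E\big|\hat x-\mathbb E[x\mid u^{k,l}]\big|^2=0.\tag{7}$$

### B.3 Overlap and stability

Given $F$, we regard $\hat x=\hat x(x)$ as a function of the input.

**Proposition B.5.** Under the hypotheses of Theorem 3.1:

(a) $R\to r$ in probability.

(b) For every $\delta>0$ there is $\varepsilon>0$ with the following property. If $x$ and $x'$ are each $\mathcal N(0,I_d)$ given $F$, and are coupled in any way with $\mathbb E|x-x'|^2\le\varepsilon d$, then $\limsup_d\mathbb E|\hat x(x)-\hat x(x')|^2/d\le\delta$.

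*Proof when $\gamma c_\phi<1$.* Let $e$ be a top unit eigenvector of $\mathrm{Cov}(x\mid u)$, and let $W=\lfloor e\cdot x\rfloor$. Since $\mathbb E|W|\le\sqrt d+1$, we have $\mathsf H(W)=O(\log d)$. Apply (6) with side information $(u,W)$ and compare with (7). This gives $\mathbb E|\mathbb E[x\mid u,W]-\hat x|^2=o(d)$.

As $W$ determines $e\cdot x$ to within $1$, it follows that $\mathbb E\|\mathrm{Cov}(x\mid u)\|_{\rm op}=o(d)$. Now
$$\mathrm{Var}(R\mid u)\le2\|\mathrm{Cov}(x\mid u)\|_{\rm op}\,\mathbb E[|x|^2\mid u]/d^2\to0$$
in probability. Also $\mathbb E[R\mid u]=|\hat x|^2/d\to r$, by (7) and $r_k\to r$. This proves (a).

For (b), choose $\eta$ and then $k$ so that the error in (7), and the difference of $\iota_s$ values in Lemma B.3 for $\phi_k$, are as small as desired. The function $\phi_k$ is locally constant outside a closed null set. If $u_j^k(x)\ne u_j^k(x')$, then for any $s>0$, either $f_j\cdot x$ lies within $s$ of that set or $|f_j\cdot(x-x')|>s$.

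Since $\|F\|_{\rm op}$ is bounded with probability tending to one, the expected fraction of such $j$ is at most $o_s(1)+O(\varepsilon/s^2)+o(1)$. Taking $s$ and then $\varepsilon$ small, Fano's inequality makes the entropy of either output vector given the other an arbitrarily small multiple of $d$.

Apply Lemma B.3 to $x$ with $W=u^k(x')$, and to $x'$ with $W=u^k(x)$. The conditional means of $x$ and $x'$ given both output vectors differ by at most $\varepsilon d$ in mean square. This proves (b).

*Proof when $\gamma c_\phi>1$.* With probability tending to one, at least $d+1$ outputs are not atoms. Fix a set $T$ of $d$ indices and $j\notin T$, and condition on $(x,F_T)$. If no output in $T$ is an atom, only countably many $x'$ share these outputs, since $F_T$ is invertible.

For each such $x'$ not parallel to $x$, the variable $f_j\cdot x'$ has a density given $f_j\cdot x$. So almost surely either $u_j$ is an atom or $\phi(f_j\cdot x')\ne u_j$. Taking the union over $(T,j)$, replicas are parallel to $x$ with probability tending to one.

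Thus $|R|\to1$, and Lemma B.2 gives $R\to1$. Then $\mathbb E|x-\hat x|^2=o(d)$, and (b) follows. ∎

## C Gaussian equivalence for the reconstruction

Let $C=\mathbb E[\hat x\hat x^\top\mid F]=\mathbb E[\hat xx^\top\mid F]$, so that $0\preceq C\preceq I$.

### C.1 The covariance

**Proposition C.1.** We have $r\le\min(1,\gamma)$ and $\mathbb E\|C-h_\Delta(F^\top F)\|_F^2=o(d)$.

*Proof.* If $\gamma c_\phi>1$, then $\gamma>1$ and the claim follows from $\mathbb E|x-\hat x|^2=o(d)$ and (F2). Otherwise we first prove it for a fixed smooth channel $P=P_{k,l}$. Until Step 4, the symbols $F,u,\hat x,C,r$ refer to that channel and its $p_k$ rows. Put $v=1-r>0$ and
$$Z(a\mid w)=\mathbb EP(a\mid w+\sqrt v\xi),\qquad g(a,w)=\partial_w\log Z(a\mid w),\qquad j_0=\mathbb E\sum_a\frac{Z'(a\mid\sqrt r\xi)^2}{Z(a\mid\sqrt r\xi)}.$$

*Step 1: removing a row.* Integration by parts in the posterior gives $\hat x=\sum_jg_jf_j$, where $g_j=\mathbb E[(P'/P)(u_j\mid f_j\cdot x)\mid F,u]$. Let $\hat x^{(j)}$ be the posterior mean without row $j$, and put $w_j=f_j\cdot\hat x^{(j)}$.

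The full posterior is the reduced one reweighted by $P(u_j\mid f_j\cdot x)$. This weight is Lipschitz and bounded below. So (4) and bounded fourth moments give
$$g_j=g(u_j,w_j)+o_{L^2}(1),\qquad f_j\cdot\hat x=w_j+vg_j+o_{L^2}(1).\tag{8}$$

*Step 2: only the linear part of $g$ correlates with $x$.* Put
$$\Gamma(t,w)=\sum_aP(a\mid t)g(a,w)-j_0(t-w).$$
Its first two derivatives are bounded. At $(t,w)=(\sqrt r\xi+\sqrt v\xi',\sqrt r\xi)$, the identities $\sum_aZ'=\sum_aZ''=0$ give $\mathbb E\Gamma=0$ and $\mathbb E\nabla\Gamma=0$. We claim that
$$T:=\mathbb E[\Gamma(f_j\cdot x,w_j)\,x\mid F]\quad\text{satisfies}\quad\mathbb E|T|^2\to0.\tag{9}$$

Fix the other rows. Put $\zeta=\sqrt df_j$ and $Y=(x,\hat x^{(j)})/\sqrt d\in\mathbb R^{d\times2}$. Then $Y$ is independent of $\zeta$, and $T(\zeta)=\mathbb E_Y[\Gamma(Y^\top\zeta)x]$. The Hermite expansion in $\zeta$ gives
$$\mathbb E_\zeta|T|^2\le|\mathbb E_\zeta T|^2+\|\mathbb E_\zeta\nabla T\|_F^2+\mathbb E_\zeta\|\nabla^2T\|_F^2 .$$
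By (F2), the first two terms are at most $\mathbb E_Y(\mathbb E_\zeta\Gamma)^2$ and $\mathbb E_Y|Y\,\mathbb E_\zeta\nabla\Gamma|^2$. Both tend to zero in mean, because $Y^\top Y\to\left(\begin{smallmatrix}1&r\\r&r\end{smallmatrix}\right)$ with bounded moments.

Let $(x',Y')$ be an independent copy given the other rows. The third term has mean at most a constant times $\mathbb E\big[|x\cdot x'|\,\|Y^\top Y'\|_F^2\big]$. Each entry of $Y^\top Y'$ is a conditional expectation of $x\cdot x'/d$, so it has $L^4$ norm $O(d^{-1/2})$. The third term is therefore $O(d^{-1/2})$, proving (9).

*Step 3: a linear equation for $C$.* Let $M$ be the matrix with rows $\mathbb E[g_jx^\top\mid F]$, so that $C=F^\top M$. Combining (8), (9) and (F2) row by row gives
$$M=j_0(F-FC+vM)+N,\qquad\mathbb E\|N\|_F^2=o(d).$$
Multiplying by $F^\top$ yields
$$\big((1-vj_0)I+j_0F^\top F\big)C=j_0F^\top F+F^\top N .$$
In the scalar model of Step 2, $vj_0$ is the second moment of the conditional mean of $\xi'$ given $w$ and the output. It is less than $1$, since the output takes finitely many values. Thus $C$ is within $o_{\mathbb P}(\sqrt d)$ in Frobenius norm of $h_{\Delta_{k,l}}(F^\top F)$, with $\Delta_{k,l}=(1-vj_0)/j_0\in(0,\infty]$.

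*Step 4: back to $\phi$.* Restoring the $p-p_k$ missing rows changes $h_{\Delta_{k,l}}(F^\top F)$ by a matrix of rank at most $p-p_k$ and norm at most $1$. With (7) and (F2), this gives
$$\mathrm{Lim}\ \mathbb E\|C-h_{\Delta_{k,l}}(F^\top F)\|_F^2/d=0$$
for the original $F$ and $C$. Taking traces, $\int h_{\Delta_{k,l}}d\mu\to r$. In particular $r\le\min(1,\gamma)$.

The functions $h_\Delta$ are ordered in $\Delta$ and take values in $[0,1]$. Hence $\int(h_{\Delta_{k,l}}-h_\Delta)^2d\mu\le|\int h_{\Delta_{k,l}}d\mu-r|\to0$, which finishes the proof. ∎

### C.2 A central limit theorem

Put $X=\hat x/\sqrt d$. Call a random vector $a$ *dominated* if $a=\mathbb E[\theta\mid F,a]$ for some $\theta$ that is $\mathcal N(0,I_d)$ given $F$.

The vectors $\theta_\star$ and $\hat\theta$ are dominated, as are posterior samples of $\theta_\star$. So is $B\theta_\star$ for any $F$-measurable $B$ with $\|B\|_{\rm op}\le1$: add an independent Gaussian vector of covariance $I-BB^\top$.

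**Proposition C.2.** Let $\mathcal G\supset\sigma(F)$ be independent of the test input. Let $a^1,\dots,a^L$ be $\mathcal G$-measurable and dominated, with arbitrary dependence between them. Then
$$\mathrm{Law}\big((a^i\cdot X)_{i\le L}\mid\mathcal G\big)\approx\mathcal N\big(0,(a^{i\top}Ca^j/d)_{i,j}\big).$$

We use the theorems of Nualart–Peccati and Peccati–Tudor in the following form [18, Lemma 5.2.4, Theorems 5.2.7 and 6.2.3]. For $S$ in the $k$-th Wiener chaos with symmetric kernel $f$, let $\mathcal K(S)=\sum_{i=1}^{k-1}\|f\otimes_if\|^2$. Then $\mathcal K(S)\le\mathbb ES^4-3(\mathbb ES^2)^2$. If finitely many such variables, of fixed orders, have convergent covariances and $\mathcal K\to0$, they converge jointly to a Gaussian vector.

*Proof.* Given $F$, expand $X=\sum_{k\ge1}X_k$ in Wiener chaoses of $x$. Note that $\mathbb E[|X|^2\mid F]\le1$.

*Tails.* Apply Proposition B.5(b) to $x'=sx+\sqrt{1-s^2}\,\zeta$, with $\zeta$ an independent standard Gaussian vector. Since $\mathbb E|X(x)-X(x')|^2=2\sum_k(1-s^k)\mathbb E|X_k|^2$, letting $s\to1$ gives
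$$\lim_{K\to\infty}\limsup_d\sum_{k>K}\mathbb E|X_k|^2=0.\tag{10}$$

*Concentration of $|X_k|^2$.* Fix $s,t\in[0,1]$. For a standard Gaussian vector $(x,\zeta,\zeta')\in\mathbb R^{3d}$, put
$$Y=X\big(sx+\sqrt{1-s^2}\,\zeta\big)\cdot X\big(tx+\sqrt{1-t^2}\,\zeta'\big).$$
Given $F$, split $\mathbb R^{3d}$ into two sets of measure $1/2$, on which $Y$ is respectively at least and at most its median. By (F1), the two conditioned laws can be coupled with mean squared distance at most $8\log2$.

Swap the coupled points with probability $1/2$. This produces two standard Gaussian vectors at the same distance. Their values of $Y$ differ in mean absolute value by $2\mathbb E|Y-\mathrm{med}(Y\mid F)|$. Proposition B.5(b) and Cauchy–Schwarz show that this tends to zero.

Write $T_sX=\sum_ks^kX_k$. Averaging over $\zeta,\zeta'$, we find that $T_sX\cdot T_tX$ is within $o(1)$ in $L^1$ of a function of $F$. By Weierstrass's theorem, $l\mapsto\mathbf 1_{l=k}$ is a uniform limit of polynomials in $2^{-l}$. So $X_k$ is approximated in $L^2$, uniformly in $d$, by finite linear combinations of the $T_sX$.

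It follows that $|X_k|^2-\mathbb E[|X_k|^2\mid F]\to0$ in $L^1$. By hypercontractivity the convergence also holds in $L^2$.

*Contractions.* For $\theta\sim\mathcal N(0,I_d)$ independent of $(F,x)$, the fourth moment bound and Jensen's inequality give
$$\mathbb E\,\mathcal K(\theta\cdot X_k)\le3\,\mathbb E\,\mathrm{Var}(|X_k|^2\mid F)\to0.$$
Each $\|f\otimes_if\|^2$ is the fourth power of the Schatten 4-norm of a flattening of $f$. Hence $a\mapsto\mathcal K(a\cdot X_k)$ is convex, and $\mathbb E\,\mathcal K(a\cdot X_k)\to0$ for every dominated $a$. Likewise,
$$\mathbb E\Big(a\cdot\sum_{k>K}X_k\Big)^2\le\sum_{k>K}\mathbb E|X_k|^2.$$

By compactness, the cited theorem is uniform over bounded covariance matrices. Apply it conditionally on $\mathcal G$ to $(a^i\cdot X_k)_{i\le L,\,k\le K}$, whose covariances are tight. Then let $K\to\infty$, using (10). ∎

## D Proof of Theorem 3.1

The claims about (3) are Lemma A.2. The rest of the proof uses only (4) and Propositions C.1 and C.2. Each $\ell_v$ is log-concave and satisfies $|\ell_v'|,|\ell_v''|\le\ell_v$. Since $\ell_v(0)=1/2$, it also satisfies $\ell_v(t)\ge e^{-|t|}/2$.

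### D.1 A log-concave approximation of the posterior

Define the true likelihood of one label and its approximation by
$$L(y\mid\theta,u)=\mathbb E\big[\ell_0(y\,\theta\cdot x/\sqrt d)\mid F,u\big],\qquad\tilde L(y\mid\theta,u)=\ell_{1-r}(y\,\theta\cdot X).$$
By (4), $L-\tilde L\to0$ in probability at $\theta=\theta_\star$. The variable $\theta_\star\cdot X$ is bounded in $L^2$, and $\mathrm{KL}(L\|\tilde L)\le\log2+|\theta_\star\cdot X|$. Hence $\mathbb E\,\mathrm{KL}(L\|\tilde L)\to0$.

Let $\nu$ be the posterior of $\theta_\star$. Let $\tilde\nu\propto e^{-|\theta|^2/2}\prod_\mu\tilde L(y^\mu\mid\theta,u^\mu)$, with mean $\tilde\theta$. By (F1) and the chain rule for the two joint laws of parameter and labels,
$$\mathbb E\,W_2^2(\nu,\tilde\nu)\le2\,\mathbb E\,\mathrm{KL}(\nu\|\tilde\nu)\le2n\,\mathbb E\,\mathrm{KL}(L\|\tilde L)=o(d).\tag{11}$$
As $\mathrm{Cov}(\tilde\nu)\preceq I$, both $|\hat\theta-\tilde\theta|^2$ and $\|\mathrm{Cov}(\nu)\|_{\rm op}$ have mean $o(d)$.

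Let $\theta^1,\theta^2$ be independent samples from $\nu$. The covariance bound implies
$$(\theta^1-\hat\theta)^\top C\hat\theta/d\to0,\qquad(\theta^1-\hat\theta)^\top C(\theta^2-\hat\theta)/d\to0.$$
Each $\theta^a$ is standard Gaussian given $F$, so $\theta^{a\top}C\theta^a/d\to r$. Put $q_d=\min(r,\hat\theta^\top C\hat\theta/d)$. Up to $o_{\mathbb P}(1)$ errors,
$$\frac{\hat\theta^\top C\hat\theta}d=\frac{\theta_\star^\top C\hat\theta}d=q_d,\qquad\frac{(\theta^a-\hat\theta)^\top C(\theta^b-\hat\theta)}d=(r-q_d)\mathbf 1_{a=b}.\tag{12}$$
Proposition C.2 and (F3) now give
$$\mathrm{Law}_{\theta\sim\nu}(\theta\cdot X-\omega)\approx\mathcal N(0,r-q_d).\tag{13}$$
By (11) and $C\preceq I$, the same holds with $\tilde\nu$ in place of $\nu$.

### D.2 The self-consistent equation

Add the test pair $(u,y)$ as sample $n+1$. Let $\tilde\nu^+$ be the resulting log-concave measure, with mean $\tilde\theta^+$. By (F1), $|\tilde\theta^+-\tilde\theta|\le|X|$. Hence $q_d^+=\min(r,\tilde\theta^{+\top}C\tilde\theta^+/d)$ differs from $q_d$ by $o_{\mathbb P}(1)$.

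Integration by parts gives
$$\tilde\theta^+=\sum_{\mu\le n+1}g_\mu X^\mu,\qquad g_\mu=\int y^\mu\,\frac{\ell_{1-r}'}{\ell_{1-r}}(y^\mu\theta\cdot X^\mu)\,d\tilde\nu^+(\theta)\in[-1,1].$$
The measure $\tilde\nu^+$ is $\tilde\nu$ reweighted by $\ell_{1-r}(y\theta\cdot X)$, and $\omega$ is tight. So (13) yields
$$g_{n+1}=\partial_\omega\log\ell_{1-q_d}(y\omega)+o_{\mathbb P}(1).$$

Let $\psi$ be continuous on $[0,1]$, and let $B$ be $F$-measurable with $\|B\|_{\rm op}\le1$. Put $t=\theta_\star\cdot X$ and $b=B\theta_\star\cdot X$, so that $\mathbb Eb^2\le1$. Use exchangeability of the $n+1$ samples, and then average over $y$, whose law given $(\mathcal D,\theta_\star,u)$ is $L=\tilde L+o_{\mathbb P}(1)$. This gives
$$\mathbb E\Big[\psi(q_d^+)\frac{\tilde\theta^{+\top}B\theta_\star}d\Big]=\frac{n+1}d\,\mathbb E[\psi(q_d^+)g_{n+1}b]=\alpha\,\mathbb E[\psi(q_d)\Gamma(t,\omega)b]+o(1),$$
where now
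$$\Gamma(t,\omega)=\sum_y\ell_{1-r}(yt)\,\partial_\omega\log\ell_{1-q_d}(y\omega).$$
This function and its gradient are bounded.

By Proposition C.2, given $(\mathcal D,\theta_\star)$ we may replace $(t,\omega,b)$ by a Gaussian vector with the same covariance. By (12), the covariance of $(t,\omega)$ is asymptotically that of $(\sqrt{q_d}\,\xi+\sqrt{r-q_d}\,\xi',\sqrt{q_d}\,\xi)$. At this pair, $\mathbb E\partial_t\Gamma=J(q_d)$ and $\mathbb E\partial_\omega\Gamma=-J(q_d)$.

Gaussian integration by parts in $b$ thus shows that the conditional mean of $\Gamma b$ is $J(q_d)(\theta_\star-\hat\theta)^\top CB\theta_\star/d+o_{L^1}(1)$. Writing $\hat q_d=\alpha J(q_d)$, we obtain
$$\frac1d\,\mathbb E\Big[\psi(q_d)\Big(\hat\theta^\top(I+\hat q_dC)B\theta_\star-\hat q_d\,\theta_\star^\top CB\theta_\star\Big)\Big]\to0.\tag{14}$$

The map $q'\mapsto B(q')=(I+\alpha J(q')C)^{-1}C$ is continuous in operator norm, uniformly in $C$. A partition of unity in $q'$ therefore extends (14) to $B=B(q_d)$.

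For this choice, the first term in the bracket, divided by $d$, is $q_d+o_{\mathbb P}(1)$ by (12). The second is $\Phi_\Delta(\hat q_d)+o_{\mathbb P}(1)$. For fixed $\hat q$ this follows from concentration of Gaussian quadratic forms, Proposition C.1 and the Hoffman–Wielandt inequality. Equicontinuity makes it uniform over bounded $\hat q$. All these variables are uniformly integrable.

Taking $\psi(q')=q'-\Phi_\Delta(\alpha J(q'))$ gives $\mathbb E\,\psi(q_d)^2\to0$. By Lemma A.2, $q_d\to q$ in probability.

### D.3 The predictive law

Write
$$z=\frac{\theta_\star\cdot(x-\hat x)}{\sqrt d}+\theta_\star\cdot X .$$
Given $(\mathcal D,\theta_\star,u)$, the first term is asymptotically $\mathcal N(0,1-r)$ by (4), and the second is determined.

Given $(\mathcal D,u)$, the vector $\theta_\star$ has law $\nu$. By (13), $\theta_\star\cdot X-\omega$ is then asymptotically $\mathcal N(0,r-q)$. Multiplying conditional characteristic functions shows that $z-\omega$ is asymptotically $\mathcal N(0,1-q)$. Since $\hat f_{\rm bo}=\mathbb E[\ell_0(z)\mid\mathcal D,u]$, part 1 follows.

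Given $(\mathcal D,\theta_\star)$, Proposition C.2 and (12) show that $(\theta_\star\cdot X,\omega)$ is asymptotically Gaussian with covariance $\left(\begin{smallmatrix}r&q\\q&q\end{smallmatrix}\right)$. Adding the first term proves part 2.

The density $\rho$ is the image of $\mathcal N(0,\Sigma)$ under $(\ell_0,\ell_{1-q})$. ∎
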